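\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[square]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sigmin}{\sigma_{\mathrm{min}}}
\newcommand{\dand}{\quad\text{and}\quad}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\tQ}{\tilde{\bm{Q}}}
\newcommand{\tq}{\tilde{\bm{q}}}
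\newcommand{\hu}{\hat{\bm{u}}}
\newcommand{\tu}{\tilde{\bm{u}}}
\newcommand{\hattn}{\hat{\bm{\theta}}_n}
\newcommand{\tildetn}{\tilde{\bm{\theta}}_n}

\title{A Short Proof of Uniform Root Stability for Surrogate Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimating equation with no explicit solution can often be replaced by a nearby equation that has one. The main theorem of Teplitsky and Zimmerman (2026) bounds the distance between the two roots in terms of the distance between the equations and the smallest singular value of a reference Jacobian. In this paper, we prove that theorem, with the same hypotheses and constant, from one application of Rolle's theorem and one of the Pythagorean theorem. The proof uses no integral, matrix inverse, singular value perturbation bound, or mean value inequality for vector-valued maps. The same lines give the matrix-scaled version of the theorem, and we illustrate the bound with the generalized Pareto distribution.
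\end{abstract}

\section{Introduction}

Likelihood and moment equations rarely have explicit solutions. One remedy is to solve a simpler surrogate equation and then show that its root is close to the exact one. \citet{TZ} develop this approach for parameters that drift with the sample size. Their main result (their Theorem~2) concerns an exact equation $\bQ$ and a surrogate $\tQ$, with roots $\hu$ and $\tu$ in a convex subset of $\R^d$. Informally, suppose that on this set the equations differ by at most $\Delta$ and the Jacobian $\Jb_{\tQ}$ stays close to a matrix $\Jb$ whose smallest singular value is at least $a$. Then $\norm{\hu-\tu}\leq2\Delta/a$. In this paper, we give a simpler proof of that result.

The scalar case shows the idea. Write $\bh\coloneqq\hu-\tu$. When $d=1$, the mean value theorem supplies a point $\bu^*$ between the roots with
\begin{equation}\label{eq:false}
    \Jb_{\tQ}(\bu^*)\bh-\tQ(\hu)=\bzero.
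\end{equation}
Thus $\Jb\bh$ is nearly equal to $\tQ(\hu)$, whose length is at most $\Delta$, and the bound follows. When $d\geq2$, there may be no point satisfying \eqref{eq:false}; \citet{Feng} discuss the misuse of this identity in statistics. However, Rolle's theorem can still make the left side of \eqref{eq:false} \emph{perpendicular} to any one prescribed vector. We prescribe $\Jb\bh$, the vector whose length we want to bound. Subtracting a perpendicular vector cannot shorten $\Jb\bh$, so the scalar calculation goes through with no loss.

Earlier arguments avoid \eqref{eq:false} in other ways. \citet{TZ} integrate the Jacobian along the segment between the roots, apply Weyl's inequality to the resulting matrix, and invert it. The simplest earlier argument known to us comes from the proof of the inverse function theorem: subtract the linear part of the map and apply the mean value inequality to the remainder \citep[Theorems 9.19 and 9.24]{Rudin}. It underlies the bounds for estimating equations of \citet{YJ} and \citet[Theorem 2.1]{Kuchibhotla}, and an integral version appears in \citet[Proposition 1]{TZ}.

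Our ingredients are also classical. The orthogonality form of Rolle's theorem appears in \citet{Sanderson}. Bounding an increment from below by testing it against a suitable direction is standard for monotone maps \citep[Section 5.4]{OR}, and is a key step in the inverse function theorem of \citet{Clarke}. These are the closest antecedents of our proof. Our contribution is the arrangement, in which the orthogonality given by Rolle's theorem yields the final bound directly.

Section~\ref{sec:theory} gives the proof and compares it with the earlier ones. Section~\ref{sec:gpd} contains a worked example, and Section~\ref{sec:discussion} closes with a discussion.

\section{Theory}\label{sec:theory}

\subsection{Setup}

We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, $\Jb_{\bF}$ for the Jacobian of a map $\bF$, and $\sigmin(\Jb)\coloneqq\min_{\norm{\bz}=1}\norm{\Jb\bz}$ for the smallest singular value of a square matrix $\Jb$. Apart from the chain rule, the only calculus we need is Rolle's theorem: if $g:[0,1]\to\R$ is differentiable and $g(0)=g(1)$, then $g'(\tau)=0$ for some $\tau\in(0,1)$.

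The statistical setting is that of \citet{TZ}. Fix a sequence of parameters $\btheta_n\in\Theta\subseteq\R^d$, and let $\PP_n$ be the law of the $n$th data set under $\btheta_n$. Let $\bq_n,\tq_n:\Theta\to\R^d$ be the random exact and surrogate estimating functions, with associated estimators $\hattn$ and $\tildetn$. Let $\bphi:N\to U$ be a bijection from $N\subseteq\Theta$ onto $U\subseteq\R^d$. Their vanishing charts are such bijections, and we use no other property of them. On $U$, define
\[
    \bQ_n\coloneqq\bq_n\circ\bphi^{-1}
    \dand
    \tQ_n\coloneqq\tq_n\circ\bphi^{-1}.
\]
Put $\hu_n\coloneqq\bphi(\hattn)$ and $\tu_n\coloneqq\bphi(\tildetn)$, with a fixed default value in $U$ for an estimator outside $N$. As in their paper, quantities inside probabilities are taken to be measurable.

\subsection{Uniform Root Stability}

We begin with the main theorem in its original generality:

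\begin{thm}[Teplitsky and Zimmerman, 2026, Theorem 2]\label{thm:main}
Let $D_n\subseteq U$ be deterministic convex sets, $E_n$ events, $\Jb_n\in\R^{d\times d}$ possibly random matrices, and $a_n>0$ deterministic numbers, with
\[
    \PP_n(E_n)\longrightarrow1
    \dand
    \PP_n\bigl(\sigmin(\Jb_n)\geq a_n\bigr)\longrightarrow1.
\]
Assume that the following hold on $E_n$:
\begin{enumerate}
    \item[(i)] $\hattn,\tildetn\in N$, $\ \bq_n(\hattn)=\tq_n(\tildetn)=\bzero$, and $\hu_n,\tu_n\in D_n$;
    \item[(ii)] $\tQ_n|_{D_n}$ extends to a $C^1$ map on an open set containing $D_n$, and the Jacobian $\Jb_{\tQ_n}$ of this extension satisfies
    \[
        \varepsilon_n\coloneqq\sup_{\bu\in D_n}\norm{\Jb_{\tQ_n}(\bu)-\Jb_n}=o_{\PP_n}(a_n).
    \]
\end{enumerate}
Then, with $\Delta_n\coloneqq\sup_{\bu\in D_n}\lVert\tQ_n(\bu)-\bQ_n(\bu)\rVert$,
\[
    \PP_n\left(\norm{\tu_n-\hu_n}\leq\frac{2\Delta_n}{a_n}\right)\longrightarrow1.
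\]
\end{thm}

\begin{proof}
With probability tending to one, $E_n$ occurs, $\sigmin(\Jb_n)\geq a_n$, and $\varepsilon_n\leq a_n/2$. Fix such an outcome and drop the index $n$. Put $\bh\coloneqq\hu-\tu$ and $\br\coloneqq\tQ(\hu)$; since $\bQ(\hu)=\bzero$, we have $\norm{\br}\leq\Delta$. Because $D$ is convex, the real function
\[
    g(t)\coloneqq(\Jb\bh)^\intercal\bigl[\tQ(\tu+t\bh)-t\br\bigr]
\]
is defined and differentiable on $[0,1]$, and it vanishes at both endpoints. By Rolle's theorem, there is a point $\bu^*=\tu+\tau\bh\in D$ at which $\bv\coloneqq\Jb_{\tQ}(\bu^*)\bh-\br$ is perpendicular to $\Jb\bh$. The Pythagorean theorem then gives the middle inequality in
\begin{equation}\label{eq:chain}
    a\norm{\bh}
    \leq\norm{\Jb\bh}
    \leq\norm{\Jb\bh-\bv}
    =\norm{\bigl(\Jb-\Jb_{\tQ}(\bu^*)\bigr)\bh+\br}
    \leq\varepsilon\norm{\bh}+\norm{\br}.
\end{equation}
Since $\varepsilon\leq a/2$ and $\norm{\br}\leq\Delta$, we obtain $\norm{\bh}\leq2\Delta/a$.
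\end{proof}

This completes the proof of the main theorem; the rest of the paper gives consequences and comparisons. The derivation of \eqref{eq:chain} involves only the segment between the roots and does not use continuity of the Jacobian. It therefore also proves the following classical deterministic inequality:

\begin{coro}\label{coro:segment}
Let $\bF$ be a differentiable $\R^d$-valued map on an open set containing the segment $[\bx,\by]\subseteq\R^d$. If $\sigmin(\Jb)\geq a$ and $\norm{\Jb_{\bF}-\Jb}\leq\varepsilon$ on this segment, then
\begin{equation}\label{eq:segment}
    (a-\varepsilon)\norm{\by-\bx}\leq\norm{\bF(\by)-\bF(\bx)}.
\end{equation}
\end{coro}

\begin{proof}
Derive \eqref{eq:chain} with $\tQ\coloneqq\bF-\bF(\bx)$, $\tu\coloneqq\bx$, and $\hu\coloneqq\by$, so that $\br=\bF(\by)-\bF(\bx)$.
\end{proof}

\begin{rem}
For $0\leq\varepsilon\leq a$, equality holds in \eqref{eq:segment} when $\Jb=a\mathbf I_d$ and $\bF(\bu)=(a-\varepsilon)\bu$. Also, since $\varepsilon_n/a_n=o_{\PP_n}(1)$ on $E_n$, \eqref{eq:chain} shows that the factor $2$ in Theorem~\ref{thm:main} can be replaced by any constant greater than one.
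\end{rem}

When the coordinates converge at different rates, a linear change of variables gives the corresponding bound:

\begin{coro}\label{coro:matrix}
Let $D\subseteq\R^d$ be convex, let $\bQ:D\to\R^d$ be any map, and let $\tQ$ be a differentiable $\R^d$-valued map on an open set containing $D$. Suppose that $\bQ(\hu)=\tQ(\tu)=\bzero$ with $\hu,\tu\in D$. For nonsingular $\Rb,\Jb\in\R^{d\times d}$, put
\[
    \kappa\coloneqq\sup_{\bu\in D}\norm{\Rb\Jb^{-1}\Jb_{\tQ}(\bu)\Rb^{-1}-\mathbf I_d}
    \dand
    \Gamma\coloneqq\sup_{\bu\in D}\norm{\Rb\Jb^{-1}\bigl[\tQ(\bu)-\bQ(\bu)\bigr]}.
\]
If $\kappa<1$, then $\norm{\Rb(\hu-\tu)}\leq\Gamma/(1-\kappa)$.
\end{coro}

\begin{proof}
Apply Corollary~\ref{coro:segment} to $\bF(\bz)\coloneqq\Rb\Jb^{-1}\tQ(\Rb^{-1}\bz)$ on $[\Rb\tu,\Rb\hu]$, with reference matrix $\mathbf I_d$, $a=1$, and $\varepsilon=\kappa$. Here $\bF(\Rb\tu)=\bzero$ and $\norm{\bF(\Rb\hu)}\leq\Gamma$.
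\end{proof}

This is the error bound in Theorem~1 of \citet{TZ}. Applying it on the event $\kappa_n\leq1/2$ gives their Proposition~2, whose hypotheses make the probability of that event tend to one.

\subsection{Comparison with Earlier Proofs}

The original proof constructs the matrix $\mathbf A\coloneqq\int_0^1\Jb_{\tQ}(\tu+t\bh)\,\mathrm dt$, estimates $\norm{\mathbf A-\Jb}$, bounds $\sigmin(\mathbf A)$ by Weyl's inequality, and then bounds $\lVert\mathbf A^{-1}\rVert$. The proof above constructs no matrix.

The textbook argument is a closer competitor. It rests on the mean value inequality: for a map $\bG$ that is differentiable near $[\bx,\by]$,
\begin{equation}\label{eq:mvi}
    \norm{\Jb_{\bG}}\leq\varepsilon\ \text{ on }[\bx,\by]
    \quad\Longrightarrow\quad
    \norm{\bG(\by)-\bG(\bx)}\leq\varepsilon\norm{\by-\bx}.
\end{equation}
If \eqref{eq:mvi} is quoted, then \eqref{eq:segment} follows in one line, by taking $\bG(\bu)\coloneqq\bF(\bu)-\Jb\bu$ and using the triangle inequality.

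That quotation, however, contains all of the analysis: for maps from $\R^d$ to $\R^d$, \eqref{eq:mvi} is a restatement of \eqref{eq:segment}. To see the converse implication, take $\bx\neq\by$ and set $a\coloneqq\norm{\bG(\by)-\bG(\bx)}/\norm{\by-\bx}$. Choose an orthogonal matrix $\mathbf O$ that maps $a(\by-\bx)$ to $\bG(\bx)-\bG(\by)$, which has the same length. With $\Jb\coloneqq a\mathbf O$ and $\bF(\bu)\coloneqq\bG(\bu)+\Jb\bu$, we have $\sigmin(\Jb)=a$ and $\bF(\bx)=\bF(\by)$. Hence \eqref{eq:segment} gives $a\leq\varepsilon$, which is \eqref{eq:mvi}.

The textbook argument should therefore be counted together with the proof of \eqref{eq:mvi} \citep[Theorems 5.19 and 9.19]{Rudin}. In full, it forms the remainder $\bG$, projects $\bG$ onto its own increment, and applies the scalar mean value theorem. It then bounds the squared increment by the Cauchy--Schwarz inequality, cancels a norm when that norm is nonzero, and restores the linear part. Our proof retains the one-variable step and the closing triangle inequality. The remainder map, the intermediate inequality \eqref{eq:mvi}, and the cancellation with its degenerate case are replaced by the single observation that $\norm{\Jb\bh}\leq\norm{\Jb\bh-\bv}$. The whole proof is about as long as the usual proof of \eqref{eq:mvi} alone.

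\section{Worked Example: the Generalized Pareto Distribution}\label{sec:gpd}

Among the examples of \citet{TZ}, only the generalized Pareto model has a surrogate that is nonlinear in chart coordinates. We show that Corollary~\ref{coro:segment} handles its root comparison directly on the original parameter scale.

Let $X_1,\ldots,X_n$ be iid generalized Pareto with fixed location, fixed scale $\sigma>0$, and shape $\xi_n\downarrow0$, where $\sqrt n\,\xi_n\to\infty$. With $M_{k,n}\coloneqq n^{-1}\sum_i(X_i-\min_jX_j)^k$, their surrogate for the scale $s$ and shape $\eta$ is
\[
    \tq_n(s,\eta)\coloneqq
    \begin{pmatrix}
        \dfrac{M_{1,n}}{s}-1-\dfrac{\eta M_{2,n}}{2s^2}\\[9pt]
        -\dfrac{M_{1,n}}{s}+\dfrac{M_{2,n}}{2s^2}
        +\eta\left(\dfrac{M_{2,n}}{s^2}-\dfrac{2M_{3,n}}{3s^3}\right)
    \end{pmatrix}.
\]
Let $\bq_n$ be their regularized profile score, $\hattn=(\hat\sigma_n,\hat\xi_n)$ their restricted maximum likelihood estimator, and $\tildetn$ their explicit estimator. For this example only, we quote three facts about the model \citep[Proposition D.1 and Lemmas D.1--D.3]{TZ}:
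\begin{enumerate}
    \item[(a)] For each fixed $k$, $M_{k,n}\to k!\,\sigma^k$ in probability.
    \item[(b)] With probability tending to one, $\bq_n(\hattn)=\tq_n(\tildetn)=\bzero$. Both estimators tend to $(\sigma,0)$ in probability, and $0\leq\hat\xi_n=\xi_n+O_{\PP_n}(n^{-1/2})$.
    \item[(c)] For $s>0$ and $\eta\geq0$,
    \[
        \norm{\tq_n(s,\eta)-\bq_n(s,\eta)}
        \leq\eta^2\left(\frac{4M_{3,n}}{3s^3}+\frac{3M_{4,n}}{4s^4}\right).
    \]
\end{enumerate}

On $s>0$, the Jacobian of $\tq_n$ is a continuous function of $(s,\eta,M_{1,n},M_{2,n},M_{3,n})$. By (a) and (b), it converges in probability, uniformly on $[\tildetn,\hattn]$, to
\[
    \Jb\coloneqq\begin{pmatrix}-1/\sigma&-1\\-1/\sigma&-2\end{pmatrix}.
\]
Since $\det\Jb=1/\sigma$, we have $a\coloneqq\sigmin(\Jb)>0$. With probability tending to one, Corollary~\ref{coro:segment} applies with $\varepsilon=a/2$ and gives
\[
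    \lVert\hattn-\tildetn\rVert
    \leq\frac2a\,\lVert\tq_n(\hattn)-\bq_n(\hattn)\rVert.
\]
Because $\hat\xi_n=O_{\PP_n}(\xi_n)$, facts (a)--(c) show that the right side is $O_{\PP_n}(\xi_n^2)$. This recovers their Proposition~D.2 without a chart or deterministic localization sets.

\section{Discussion}\label{sec:discussion}

Uniform root stability needs only one coordinate of the mean value identity \eqref{eq:false}, the one along $\Jb\bh$, and Rolle's theorem supplies that coordinate. This removes the matrix analysis from the original proof. The saving over the textbook argument is smaller, since that argument is already short, and we claim no novelty for the inequality \eqref{eq:segment} itself.

The proof has two limitations. It uses the inner product, which suits the Euclidean norm of Theorem~\ref{thm:main}, whereas \eqref{eq:mvi} holds for any norm. Also, like the theorem, it compares roots that have already been located. Their existence and localization require separate arguments, such as the application of Brouwer's theorem in \citet[Theorem 1]{TZ}.

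\end{document}
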